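# Parallel retrieval at arbitrary load in multitasking networks wired for a given temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far parallel retrieval in a Hebbian network with finitely diluted patterns can be extended by choosing which neurons store each pattern. All patterns have $c\ge2$ nonzero entries, and all statements concern equilibrium. Fix any positive temperature, and let the entries be independent, with squared bias below the pair correlation of an isolated pattern. We construct a content-dependent wiring whose cross-talk vanishes at any prescribed load. If the squared bias exceeds this correlation, the load is bounded for every wiring. We then show that the gain is fragile. For networks with the local geometry of the usual random ensembles (Poisson or bounded neuron degrees, some at least three), no choice of wiring and signs continues the parallel phase across the critical surface of the cavity method. For $c=2,3$, such a network can be free of cross-talk beyond that surface only at isolated temperatures.

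---

The Hopfield model [1,2] recalls its memories one at a time. When most pattern entries are blank, different groups of neurons can recall different memories together [3], and with finitely many nonzero entries per pattern this multitasking survives at extensive load [4]. Sollich, Tantari, Annibale and Barra [5] studied the latter regime by the cavity method, for general degree distributions and biased entries. They found a "parallel processor" phase, in which all cavity fields vanish and each pattern behaves as if it were alone. This phase ends at a critical surface where the variance or the mean of the fields becomes unstable.

The variance instability is of Kesten–Stigum type, and rigorous work on random graphs supports viewing it as a barrier [6,7]. Beyond it, a typical random regular graph carries no configuration with the local statistics of the zero-field Ising solution [8]. For deterministic tree-like graphs, the free energy is known to be local under a high-temperature spectral condition [9], and ferromagnets on regular graphs leave the zero-field solution as soon as they order [10]. These results leave open what a deliberate choice of wiring and signs could achieve.

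Here we show that at a single temperature the barrier can be removed altogether, and that it returns if the network must work throughout a range of temperatures reaching the critical one.

Planting one hidden configuration [11] is not enough for the first result. It gives the right overlap law on average over patterns, but at high load it freezes each pattern to its own value. We plant many configurations, using the noisy hypercube familiar from dictatorship tests [12]. Averaging over many locally independent configurations is an idea from sofic entropy theory [13]. Our task is to make such an average the actual Gibbs measure of a Hebbian network. The second result builds on the link between entropy and boundary irrelevance developed for block models [14,15].

We consider $N$ neurons $\sigma_i=\pm1$ and $P$ patterns, with $P/N\to\alpha>0$. Every pattern has $c\geq2$ nonzero entries; equal sizes were the most favourable case in [5]. Pattern $\mu$ has a *content* $\xi^\mu\in\{\pm1\}^c$ and an *address* of distinct neurons $i^\mu_1,\dots,i^\mu_c$. With $s^\mu_j=\xi^\mu_j\sigma_{i^\mu_j}$ and overlaps $m_\mu=\sum_js_j^\mu$, the Hamiltonian is
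$$H=-\frac12\sum_\mu m_\mu^2=-\mathcal E-\frac{cP}2,\qquad \mathcal E(\sigma)=\sum_\mu\sum_{j<l}s^\mu_js^\mu_l .$$
At inverse temperature $0<\beta<\infty$ the Boltzmann weight is proportional to $\prod_\mu\pi(s^\mu)$, where $\pi(s)\propto\exp(\beta\sum_{j<l}s_js_l)$ is the law of an isolated pattern. Its pair correlation $\theta(\beta)=\mathbb E_\pi s_1s_2$ increases strictly from 0 to 1.

For neuron degree distribution $P(d)$, put $B=(c-1)\langle d(d-1)\rangle/\langle d\rangle$. If the entries have mean $a$, the variance and mean instabilities of [5] occur respectively at
$$A:=B\theta^2=1\qquad\text{and}\qquad a^2B\theta=1. \tag{1}$$
Uniformly random addresses give $B=\alpha c(c-1)$, so the first condition limits the load to $1/[c(c-1)\theta^2]$.

To measure cross-talk, pick $\ell$ *root* patterns independently and uniformly. Two neurons are adjacent if they share a pattern, and the *depth* of a neuron is its distance from the neurons of the roots. Let $\mathcal N_r$ be the subnetwork formed by the roots and all patterns containing a neuron of depth less than $r$. Let $\Delta_{\ell,r}$ be the total variation distance, averaged over the roots, between the Gibbs marginal on the neurons of $\mathcal N_r$ and the Gibbs law of $\mathcal N_r$ in isolation. A sequence of networks is **parallel at $\beta$** if $\Delta_{\ell,r}\to0$ for all $\ell\ge1$ and $r\ge0$.

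Almost every individual pattern then has the isolated overlap law, and typical patterns fluctuate independently. On tree-like networks the definition says that the zero-field solution of the cavity equations is exact. Indeed, on a tree the isolated law is generated outwards, each $s^\mu$ being drawn from $\pi$ conditionally on the one spin already assigned.

*Results –* The first theorem settles the attainable load, except at one value of the squared bias.

**Theorem 1.** *Fix $c\ge2$ and $\beta>0$, and let the entries $\xi_j^\mu$ be i.i.d. with mean $a$.*

*(i) If $a^2<\theta(\beta)$, then for every $\alpha$ there is a randomized choice of addresses, depending on the contents and on $\beta$, for which every $\Delta_{\ell,r}\to0$ in probability. For $\alpha\ge\alpha_0(c,\beta,a)$, the signed neighbourhoods moreover have the same local limit as with uniformly random addresses.*

*(ii) If $a^2>\theta(\beta)$, no choice of addresses is parallel at $\beta$ unless $\alpha\beta\binom c2(a^2-\theta)\le\ln2$.*

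By (1), $a^2<\theta$ is exactly the regime in which the variance instability is met first as the load grows.

For the second theorem, contents and addresses are arbitrary. We assume only that the neighbourhood of a uniform neuron, with signs ignored, converges in law to the branching tree of the ensemble of [5]. Its degree distribution $P(d)$ has mean $\alpha c$, is Poisson or finitely supported, gives positive weight to some $d\ge3$, and has $B>1$. Let $\beta_c$ solve $A=1$.

**Theorem 2.** *For any such sequence of networks, let $\mathcal P$ be the set of $\beta$ at which it is parallel.*

*(i) For every $c\geq 2$ and $\beta_1>\beta_c$, the set $(\beta_c,\beta_1)\setminus\mathcal P$ has positive Lebesgue measure.*

*(ii) If $c=2$ or $3$, every point of $\mathcal P\cap(\beta_c,\infty)$ is isolated.*

*Content-dependent wiring –* It suffices to prove Theorem 1(i) for large $\alpha$, since smaller loads are obtained by leaving neurons unused. Fix an integer $K$. Constants, including $\alpha_0$, will not depend on $K$, and $N\to\infty$ is taken first.

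Let $N=c\,2^Kn$. Divide the neurons into $c$ equal groups, and divide each group into $2^K$ *cells* of size $n$, labelled by $\{\pm1\}^K$. Write $(x_i^1,\dots,x_i^K)$ for the label of neuron $i$. Each $x^k$ is a spin configuration, and the configurations $\pm x^k$ are at mutual Hamming distance at least $N/2$.

To store a content $\xi$, draw $y^1,\dots,y^K$ independently from $\pi$. Then
$$\text{send slot $j$ to a uniform neuron of group $j$ with label }(\xi_jy_j^1,\dots,\xi_jy_j^K). \tag{2}$$
In configuration $x^k$ this pattern has $s=y^k$. We store the first $P_0=P-M$ patterns independently in this way, with $M=\lceil N^{3/4}\rceil$, and call the result $G_0$. A *completion* is any network obtained from $G_0$ by adding at most $M$ patterns.

Under (2), each slot is uniform in its group and independent of the content. A pattern thus contains a given neuron $i$, of group $j$, with probability $c/N$. Given this event, its content is still i.i.d., and the $y^k$ are independent samples of $\pi$ conditioned on $y^k_j=\xi_jx_i^k$.

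Exploring outwards from the roots therefore gives the local limit of $G_0$. It is the Poisson$(\alpha c)$ forest with i.i.d. entries, and given this signed forest, **$x^1,\dots,x^K$ are independent samples of its isolated Gibbs law.** Independent choices of roots have asymptotically independent neighbourhoods, so averages of bounded local functions converge in probability.

Neighbourhood sizes have bounded second moments. By Cauchy–Schwarz, any set of $o(N)$ neurons meets $\mathcal N_R$ with probability $o(1)$, for fixed $R$. In particular, every completion has the same local limit.

Put $\rho=(\max\pi/\min\pi)^{1/2}>1$.

**Lemma 1.** *Fix $0<\delta<1/8$ and let $\alpha$ be large enough. With high probability, in every completion, the configurations at distance more than $\delta N/2$ from all $\pm x^k$ have total weight at most $e^{-N}$ times the weight of any $x^k$.*

*Proof.* Fix $\sigma$. Let $g_j:\{\pm1\}^K\to[-1,1]$ give its cell averages in group $j$, and let $g=c^{-1}\sum_jg_j$. Fourier expansion gives, for a pattern stored by (2) and $j\neq l$,
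$$\mathbb E\,s_js_l=\sum_{F\subseteq[K]}\lambda_F\,\hat g_j(F)\hat g_l(F),\qquad \lambda_F=\begin{cases}\theta^{|F|}&|F|\text{ odd},\\ a^2\theta^{|F|}&|F|\text{ even}.\end{cases}$$
If $|F|\ne1$, then $\lambda_F\le\lambda:=\max(a^2,\theta^3)<\theta$. Also $\sum_{j<l}\hat g_j\hat g_l\le\binom c2\hat g^2$ and $\sum_F\hat g(F)^2\le1$. With $W=\sum_k\hat g(\{k\})^2$, it follows that in $G_0$
$$\mathbb E\,\mathcal E(\sigma)\le \tbinom c2P_0\,[\theta-(\theta-\lambda)(1-W)],\qquad \mathbb E\,\mathcal E(x^k)=\tbinom c2P_0\,\theta .$$

The Friedgut–Kalai–Naor theorem [16] states that a $\pm1$-valued function with first-level Fourier weight at least $1-\eta$ has a first-level coefficient of modulus $1-O(\eta)$, uniformly in $K$. If $W\ge1-\eta$, then $\|g-\operatorname{sgn}g\|_2^2\le\eta$, so some $|\hat g(\{k\})|\ge1-O(\sqrt\eta)$. Now $\hat g(\{k\})=N^{-1}\sum_i\sigma_ix^k_i$. Hence there is $\eta=\eta(\delta)>0$ such that all configurations in the statement have $W<1-\eta$.

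Let $\kappa=(\theta-\lambda)\eta/3$. By Hoeffding's inequality, every $\mathcal E(\sigma)$ is within $\kappa\binom c2P_0$ of its mean, except with probability $2^{N+1}e^{-\kappa^2P_0/2}$. The weight ratio is then at most $2^N\rho^{2M}\exp[-\beta\kappa\binom c2P_0]$. Both quantities are below $e^{-N}$ for large $\alpha$. ∎

*Fluctuations within a state –* Let $\Omega_k$ be the Hamming ball of radius $\delta N$ about $x^k$. *State $k$* is the Gibbs law of a completion conditioned on $\Omega_k$, with averages $\langle\cdot\rangle_k$.

Fix $k$. For a set $\Gamma$ of neurons, let $w(\Gamma)^2$ be the factor by which the weight of $x^k$ in $G_0$ changes when $\Gamma$ is flipped. Define
$$p(J)=\sum_\Gamma2^{|\Gamma|}w(\Gamma).$$
The sum runs over $\Gamma\supseteq J$ with $|\Gamma|\le\delta N$ such that every component of $\Gamma$ meets $J$. Components always refer to adjacency in $G_0$. In particular $p(\emptyset)=1$.

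**Lemma 2.** *There are $\delta\in(0,1/8)$ and $C,\gamma>0$, depending only on $c$ and $\beta$, such that for large $\alpha$*
$$\mathbb E\,p(J)\le\epsilon^{|J|},\qquad \epsilon=C\alpha e^{-\gamma\alpha}.$$
*This also holds conditionally on the contents and addresses of up to $4|J|$ specified patterns.*

*Proof.* First fix $\Gamma$ and consider one random pattern. Let $I_j$ indicate that slot $j$ lands in $\Gamma$, so that $v:=\sum_j\mathbb EI_j=c|\Gamma|/N$. Let $w_j^2$ be the factor by which $\pi(y^k)$ changes when entry $j$ is reversed. The pattern's contribution to $w(\Gamma)$ is at most
$$1+\sum_jI_j(w_j-1)+(\rho+c)\sum_{j<l}I_jI_l .$$
Since $\pi$ is invariant under a global flip, the conditional mean of $w_j$ given the neuron in slot $j$ is a constant. This constant is less than 1, because $\mathbb Ew_j^2=1$ and $w_j$ is not constant.

For $\theta$-correlated uniform points $y,y'$ of the cube, hypercontractivity [17] gives $\mathbb Ef(y)f'(y')\le\|f\|_{1+\theta}\|f'\|_{1+\theta}$. Applying it to the cell densities of $\Gamma$, conditionally on the content, yields $\mathbb EI_jI_l\le v^{2/(1+\theta)}$. The exponent exceeds 1. So for small $\delta$ and $|\Gamma|\le\delta N$, the mean contribution is at most $1-2\gamma|\Gamma|/N$, for some $\gamma>0$.

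Next we sum over sets with $|\Gamma|=m\geq|J|\ge1$. Add to $J$ the neurons of $\Gamma$ lying in the specified patterns. There are at most $2^{4cm}$ possibilities for the resulting set $J'$. Explore $\Gamma$ breadth-first from $J'$ through the other patterns. Whenever a pattern supplies new neurons, record its index, the rank of the neuron from which it was reached, and its set of new slots.

There are at most $(Pm2^c)^h/h!$ records with $h\le m$ patterns. For a given record, expose its patterns in order of exploration. Each contains the required earlier neuron with probability $c/N$, and together they determine $\Gamma$.

The exposed and specified patterns contribute at most $\rho^{5m}$ to $w(\Gamma)$. At least $\alpha N/2$ independent patterns remain, and their joint contribution has mean at most $e^{-\gamma\alpha m}$. The total for size $m$ is therefore at most
$$2^{(4c+1)m}\rho^{5m}e^{-\gamma\alpha m}\sum_{h\le m}\frac{(Pm2^cc/N)^h}{h!}\le(C'\alpha e^{-\gamma\alpha})^m .$$
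Summing over $m\ge|J|$ proves the lemma. ∎

We use this $\delta$ in Lemma 1. Let $S=\{i:\sigma_i\ne x_i^k\}$. Let $L$ be the set of neurons in the added patterns, and $S_L$ the union of the components of $S$ that meet $L$.

If $\Gamma$ is a union of components of $S$, no pattern of $G_0$ meets both $\Gamma$ and $S\setminus\Gamma$. Flipping $\Gamma$ back stays in $\Omega_k$ and divides the $G_0$ weight by $w(\Gamma)^2$. In state $k$ this event thus has probability at most $\min(1,\rho^{2M}w^2)\le\rho^Mw(\Gamma)$. The factor $\rho^M$ is absent if $\Gamma\cap L=\emptyset$. Consequently
$$\Pr\nolimits_k(J\subseteq S\setminus S_L)\le p(J), \tag{3}$$
and, for every cell $V$,
$$\langle2^{|S\cap V|}\rangle_k\le\rho^M\sum_{J\subseteq V}p(J),\qquad \langle2^{|S_L|}\rangle_k\le\rho^M\sum_{|J|\le cM}p(J).$$
The two sums depend only on $G_0$, and have means at most $(1+\epsilon)^n$ and $e^{o(N)}$. By the inequalities of Markov and Jensen, with high probability
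$$\langle|S\cap V|\rangle_k\le2\epsilon n,\qquad\langle|S_L|\rangle_k=o(N), \tag{4}$$
simultaneously for all $k$, all cells and all completions.

*Balancing the states –* Sample fluctuations could let one state carry almost all the weight. We use the last $M$ patterns to prevent this.

Let $Z_k=\sum_{\sigma\in\Omega_k}\prod_\mu\pi(s^\mu)$. In $G_0$, the variables $\ln Z_k$ have a common mean $\ln Z_*$ by symmetry. By the bounded differences inequality, with high probability they all lie within $N^{2/3}$ of it. Set
$$z_k=Z_k/Z_*,\qquad\Lambda=\sum_k(z_k^2+z_k^{-2}).$$
Add the remaining patterns one at a time, multiplying $Z_*$ by $\sqrt{\max\pi\,\min\pi}$ at each step. Use rule (2), but now take $y^k$ to be a minimizer of $\pi$ if $z_k\ge1$ and a maximizer otherwise.

The step multiplies $z_k$ by $\langle\pi(s)\rangle_k/\sqrt{\max\pi\,\min\pi}\in[\rho^{-1},\rho]$. By (4), on average over the neurons chosen within the cells, state $k$ has $s=y^k$ with probability at least $1-2c\epsilon$. By Jensen's inequality, the larger of $z_k^2$ and $z_k^{-2}$ is multiplied on average by at most
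$$\lambda_0=\rho^{-2}+2c\epsilon\rho^2,$$
which is below 1 for large $\alpha$. The smaller becomes at most $\rho^2$.

Some choice of neurons therefore gives $\Lambda_{\rm new}\le\lambda_0\Lambda+K\rho^2$, and we make that choice. Initially $\Lambda\le2Ke^{2N^{2/3}}$, so after $M$ steps $\Lambda\le CK$. Hölder's inequality gives $(\sum z_k)^2\ge K^3/\sum z_k^{-2}$. The relative weights $\omega_k=Z_k/\sum_lZ_l$ thus satisfy
$$\sum_k\omega_k^2\le C^2/K. \tag{5}$$

*Absence of cross-talk –* Fix $\ell$, $r$ and $R\ge3(r+1)$. We compare three laws on the neurons of $\mathcal N_r$: the isolated law $\nu$, the marginal $\nu_k$ of state $k$, and the marginal $\nu_k^R$ obtained by freezing all neurons of depth at least $R$ to $x^k$.

We first compare $\nu_k$ and $\nu_k^R$ by disagreement paths [18]. Sample $\sigma$ from state $k$ and, independently, $\sigma'$ from the frozen system. By Lemma 1 and (4), up to probability $o(1)$ the following hold:

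- $\mathcal N_R$ is a forest with one tree per root and at most $\delta N/2$ neurons;
- $\mathcal N_R$ avoids $L\cup S_L$;
- $|S|\le\delta N/2$.

Given the spins of $\sigma$ at depth at least $R$, the constraint $\sigma\in\Omega_k$ is then inactive.

Take the components of $\{i:\sigma_i\ne\sigma_i'\}$ that meet $\mathcal N_r$. If they do not reach depth $R$, exchanging $\sigma$ and $\sigma'$ on them preserves the product of the weights. So $\|\nu_k-\nu_k^R\|_{\rm TV}$ is bounded, up to the errors above, by the probability that they do reach depth $R$.

In that case some outward path of length $R$ has its last $R-r\geq 2R/3$ neurons in disagreement. One of $\sigma,\sigma'$ then differs from $x^k$ on a subset $J$ of these neurons with $|J|\ge R/3$. For $\sigma$ this has probability at most $p(J)$ by (3), and the same flipping argument applies to $\sigma'$.

The expected number of paths is at most $\ell c(\alpha c^2)^R$. Each involves $R+1\le4|J|$ patterns, so the conditional form of Lemma 2 gives
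$$\mathbb E\|\nu_k-\nu_k^R\|_{\rm TV}\le2\ell c\,(2\alpha c^2\epsilon^{1/3})^R+o(1)\le 2\ell c\,2^{-R}+o(1) \tag{6}$$
for large $\alpha$.

In the local limit, given the signed forest, the vectors $\nu_k^R$ are independent. They have mean $\nu$, because each $x^k$ is itself a sample of the isolated law. So for $k\ne l$ the root average of $(\nu_k^R-\nu)\cdot(\nu_l^R-\nu)$ tends to zero in probability. The $\omega_k$ do not depend on the roots, and (5) gives
$$\mathbb E\Big\|\sum_k\omega_k\nu_k^R-\nu\Big\|_2^2\le2C^2/K+o(1). \tag{7}$$

By Lemma 1, the true marginal is within $o(1)$ of $\sum_k\omega_k\nu_k$ symmetrized under the global flip. Symmetrizing does not increase the distance to $\nu$. Combine (6) and (7) and let $R\to\infty$. For every $n_0$,
$$\limsup_N\mathbb E\Delta_{\ell,r}\le\Pr(\mathcal N_r\text{ has more than $n_0$ neurons})+2^{n_0/2}C\sqrt{2/K},$$
where the probability refers to the limiting forest and does not depend on $K$.

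The right side can be made arbitrarily small by choosing $n_0$ and then $K$ large. Finally let $K$ grow sufficiently slowly with $N$, leaving fewer than $c2^K$ neurons unused. This proves Theorem 1(i). ∎

*Strongly biased patterns –* If a network is parallel at $\beta$, then $\Delta_{1,0}\to0$ gives $\langle\mathcal E\rangle=\binom c2\theta P+o(N)$. Its entropy is at most $N\ln2$, so
$$\beta\max_\sigma\mathcal E(\sigma)\le\ln\sum_\sigma e^{\beta\mathcal E(\sigma)}\le\beta\tbinom c2\theta P+N\ln2+o(N).$$
With high probability, whatever the addresses, the all-plus configuration has $\mathcal E=\binom c2a^2P+o(N)$. This proves Theorem 1(ii). ∎

*Cavity fields with revealed spins –* For Theorem 2 we need a property of the limiting tree. Consider a branch in which each neuron has $\tilde d$ patterns below it, where $\tilde d+1$ has the size-biased law of $d$. A gauge transformation makes all signs positive.

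Sample the spins from the isolated law and reveal each with probability $t$. Let $u_R^-$ be the conditional mean of the top spin given the revealed spins at depth less than $R$. Let $u^+_R$ be its conditional mean given, in addition, all spins at depth $R$. By martingale convergence these have limits $u^\pm$, and $u^-$ is a conditional expectation of $u^+$. With $q^\pm=\mathbb E(u^\pm)^2$, we have $\mathbb E(u^+-u^-)^2=q^+-q^-$.

Write $\mathcal T(u)$ for the conditional mean of an unrevealed spin whose $n=(c-1)\tilde d$ children carry messages with the law of $u$. Both $u^\pm$ are fixed points in law of the map that returns a fair sign with probability $t$ and $\mathcal T(u)$ otherwise.

Write $u\succeq u'$ for the convex order. By Blackwell's theorem it means that the observation behind $u'$ can be simulated from that behind $u$, so the recursion preserves it. Finally, $u*u'$ denotes the conditional mean of a spin given two conditionally independent observations.

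**Lemma 3.** *(a) If $c\le3$, then $q^+=q^-$ for all $\beta$ and all $0<t<1$. (b) For every $c$, the same holds when $A-1>0$ is small enough. (c) For $t=0$, $q^+\to0$ as $A\downarrow1$.*

Part (a) for $c=2$ is due to Yu and Polyanskiy [15], and our proof of (a) adapts their comparison method.

*Proof of (a).* The stringy tree lemma ([19]; Theorem 8 in [15]) states that $(\phi u)*(\phi u')\succeq\phi\,(u*u')$ for $0\le\phi\le1$. For $c=2$ a pattern multiplies a message by $\theta$. For $c=3$, $\pi$ is the law of three independent noisy copies of a hidden fair spin, each with correlation $\sqrt\theta$. In both cases $\mathcal T$ is built from $*$ and scalar multiplications, so $\mathcal T(\phi u)\succeq\phi\mathcal T(u)$.

We claim that $u_R^-\succeq\phi_Ru_R^+$, with $\phi_R=1-(1-t)^R$. This is trivial for $R=0$. Put $\phi=\phi_R$, $\phi'=\phi_{R+1}$ and $v=|\mathcal T(u_R^+)|$. All variables being compared are symmetric, so the induction step reduces to
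$$t(1-y)+(1-t)\mathbb E(\phi v-y)_+\ge t(\phi'-y)+(1-t)\mathbb E(\phi'v-y)_+$$
for $0\le y<\phi'$. This holds because $t(1-\phi')=(1-t)(\phi'-\phi)$. Letting $R\to\infty$ gives $q^-\ge q^+$.

*Proof of (b) and (c).* We use a special case of the Ding–Song–Sun inequality [20, Theorem 1.1]. In a finite Ising ferromagnet with arbitrary fields,
$$0\le\langle\sigma_o\mid\sigma_i=1\rangle-\langle\sigma_o\mid\sigma_i=-1\rangle\le2\langle\sigma_o\sigma_i\rangle_{\text{zero field}},$$
the left inequality being FKG. So revealing one more spin $\sigma_i$ raises the second moment of the conditional mean of $\sigma_o$ by at most the squared zero-field correlation.

Reveal the spins at depth $R$ one at a time. A spin has no effect if one of its $R$ ancestors is already revealed. Hence $\mathbb E(u_R^+-u_R^-)^2\le[A(1-t)]^R$, and we may assume $t\le1-1/A$.

Put $q=\mathbb Eu^2$, $q_4=\mathbb Eu^4$, $Q(u)=\mathbb E\mathcal T(u)^2$ and $Q_4(u)=\mathbb E\mathcal T(u)^4$. Given its modulus, a message $u$ is an observed pendant spin with correlation $|u|$. The same revealing argument shows that one pattern sends a message with second moment at most $y=(c-1)\theta^2q$.

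For fixed moduli, $1-\mathbb E(u*u')^2=(1-u^2)(1-u'^2)/(1-u^2u'^2)$. It follows that
$$Q(u)\le1-\mathbb E(1-\min(1,y))^{\tilde d}\le Aq-b_0q^2, \tag{8}$$
where $b_0=(c-1)\theta^4\Pr(\tilde d\ge2)>0$. Thus $b_0(q^+)^2\le t+A-1\le2(A-1)$. This proves (c), and shows that $q^+$ is small in the remaining range of $t$.

We now expand the recursion. For given $n$, set
$$Z=\Big\langle\prod_j(1+u_j\sigma_j)\Big\rangle,\qquad Y=\Big\langle\sigma_o\prod_j(1+u_j\sigma_j)\Big\rangle,$$
with averages in the isolated one-generation tree. Let $\Psi_p$ be $Y^pZ^{1-p}$ averaged over the signs of the $u_j$. The joint law of the messages has density $Z$ relative to the product of their marginals. Hence $\mathbb E\mathcal T(u)^p=\mathbb E\Psi_p$ with independent inputs.

On $[-1,1]^n$ we have $Z\ge C^{-n}$. So $\Psi_2$ and $\Psi_4$ have derivatives up to order six bounded by $C^n$, after enlarging $C$, and $\mathbb EC^n<\infty$ by our assumption on $P(d)$. They are even in each variable, and $\Psi_p=\theta^pu_j^p$ when only $u_j$ is nonzero. With $\Sigma_j=\sum_{l\ne j}u_l^2$, Taylor's formula gives
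$$\tfrac12\partial_j^2\Psi_2=\theta^2-\sum_{l\ne j}b_{jl}u_l^2+O\big(C^n\Sigma_j(\Sigma_j+u_j^2)\big),\qquad\partial_j^2\Psi_4=12\theta^4u_j^2+O(C^n\Sigma_j),$$
with $b_{jl}=b_{lj}$.

Let $u\succeq u'$, and use primes for the moments of $u'$. If $|\psi''(x)|\le a_1+a_2x^2$, then $a_1x^2/2+a_2x^4/12\pm\psi$ are convex, so
$$|\mathbb E\psi(u)-\mathbb E\psi(u')|\le a_1(q-q')/2+a_2(q_4-q_4')/12.$$
Replace the inputs one at a time, and apply this bound to the remainders. With $b=\mathbb E\sum_{j<l}b_{jl}$,
$$Q(u)-Q(u')=[A-b(q+q')+O(q_4)](q-q')+O(q)(q_4-q_4'), \tag{9}$$
$$Q_4(u)-Q_4(u')=A\theta^2(q_4-q_4')+O(q)(q-q'). \tag{10}$$
The constants are uniform near $\beta_c$, where $A\theta^2$ stays below 1. Taking $u'=0$ and $u=\pm\sqrt q$ with $q\to0$, comparison with (8) shows $b\ge b_0$.

For either fixed point, $q=t+(1-t)Q>0$ and $q_4=t+(1-t)Q_4$. With $u'=0$, (10) gives $q_4=O(t+q^2)$, and then (9) gives
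$$t(1-q)\le q-Q=q\,[1-A+bq+O(t+q^2)].$$
Since $A>1$ and $q$ is small, we obtain $t=O(q^2)$, $q_4=O(q^2)$ and $A-1\le bq+O(q^2)$.

Now take $u=u^+$ and $u'=u^-$. Equation (10) gives $q_4^+-q_4^-=O(q^+)(q^+-q^-)$. Inserting this and $A-1\le bq^-+O((q^-)^2)$ into (9) yields
$$q^+-q^-\le[1-bq^++O((q^+)^2)](q^+-q^-).$$
The bracket is less than 1, so $q^+=q^-$. ∎

*Rigidity of the critical surface –* Let $f=2^c\pi$ and
$$\Phi_N(\beta)=\frac1N\ln\Big[2^{-N}\sum_\sigma\prod_\mu f(s^\mu)\Big],\qquad\Phi_N'(\beta)=\frac{\langle\mathcal E\rangle-\binom c2\theta P}N. \tag{11}$$
The derivative is bounded, and it tends to zero at every $\beta\in\mathcal P$.

We compare the network with a planted one having the same addresses. Draw $\sigma$ uniformly, draw the $s^\mu$ independently from $\pi$, and set $\tilde\xi^\mu_j=s_j^\mu\sigma_{i^\mu_j}$. Given $\tilde\xi$, the law of $\sigma$ is the Gibbs law with contents $\tilde\xi$. The density of $\tilde\xi$ relative to uniform signs is $e^{N\Phi_N}$, evaluated at those contents. So the planted mean of $\Phi_N$ is
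$$D_N(\beta)=N^{-1}\,{\rm KL}(\text{law of }\tilde\xi\,\|\,\text{uniform}).$$

**Lemma 4.** *If $\beta\in\mathcal P$ and $q^+=q^-$ for all $0<t<1$, then $\Phi_N(\beta)-D_N(\beta)\to0$.*

*Proof.* We use the entropy interpolation of [14]. Let $U_t$ contain each neuron independently with probability $t$. The chain rule in random order gives
$${\rm Ent}(\sigma)=\int_0^1\sum_i{\rm Ent}(\sigma_i\mid\sigma_{U_t\setminus i})\,dt .$$
Bound each term above by keeping only the revealed spins at distance less than $R$ from $i$. Bound it below by also revealing all spins at distance $R$ or more.

By the Markov property, both bounds are continuous functions of the marginal on the radius-$R$ neighbourhood. Since $\beta\in\mathcal P$, their averages converge to the tree values, which do not depend on the signs. These values meet as $R\to\infty$, because $u^+=u^-$ at every neighbour of $i$.

The same two tree values bound the terms of ${\rm Ent}(\sigma\mid\tilde\xi)$ in the planted network. For the upper bound, discard also the contents outside the neighbourhood; the spins inside then have exactly the isolated law. The two entropies therefore differ by $o(N)$.

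A Gibbs law has entropy $N\ln2+N\Phi_N-\sum_\mu\langle\ln f(s^\mu)\rangle$. The last sum is $P\,\mathbb E_\pi\ln f+o(N)$ both in our network and on average in the planted one. The claim follows. ∎

**Lemma 5.** *For $\beta>\beta_c$, $\liminf_ND_N(\beta)>0$. As $\beta\downarrow\beta_c$, $\limsup_ND_N(\beta)\to0$.*

*Proof.* Each $\tilde\xi^\mu$ is uniform. So for any ordering of the patterns, $ND_N=\sum_\mu I(\tilde\xi^\mu;\tilde\xi^{<\mu})$, where $I$ is mutual information. The information about a fair sign with conditional mean $u$ lies between $\frac12\mathbb Eu^2$ and $\mathbb Eu^2$.

Each term is at most the information about the $c$ spins of $\mu$ carried by all other contents and all spins at depth at least $R$. Hence $\limsup D_N\le\alpha c\,q^+|_{t=0}$, and Lemma 3(c) gives the second claim.

For the first, choose $\tau<1$ with $\tau A>1$. Order the patterns by independent uniform times in $[0,1]$, and reveal a random set $U$ of neurons of density $\zeta$. Since $I(\tilde\xi;\sigma_U)\le|U|\ln2$,
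$$ND_N\ge\sum_\mu I(\tilde\xi^\mu;\tilde\xi^{<\mu},\sigma_U)-\zeta N\ln2,$$
averaged over the times and $U$.

Take $\mu$ with time above $\tau$, and the branch below its $j$th neuron, for $j=1,2$. Define the linear estimator (cf. [19])
$$X_j=\zeta^{-1}(\tau B\theta)^{-R}\sum_i\sigma_i\prod_{\text{path to }i}\tilde\xi .$$
The sum runs over $i\in U$ at depth $R$ reached through patterns with times below $\tau$. The product is over the $2R$ entries on the path.

On the limiting tree, the two variables $\sigma_{i_j^\mu}X_j$ are independent of each other and of $s^\mu_1s^\mu_2$, and have mean 1. Pairs of terms whose last common neuron has depth $l<R$ number at most $C\zeta^2(\tau B)^{2R-l}$ on average, and have correlation at most $\theta^{2(R-l-1)}$. Thus
$$\mathbb EX_j^2\le C'\sum_{l\ge0}(\tau A)^{-l}+\zeta^{-1}(\tau A)^{-R}\le C_1$$
for large $R$, with $C_1$ independent of $\zeta$.

Since $\mathbb E\,\tilde\xi_1^\mu\tilde\xi_2^\mu X_1X_2=\theta$, Cauchy–Schwarz shows that these local data carry information at least $\theta^2/(2C_1^2)$ about $\tilde\xi^\mu_1\tilde\xi^\mu_2$. This information is a bounded local quantity, so it passes to the finite networks. Hence
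$$\liminf_N D_N\ge\alpha(1-\tau)\theta^2/(2C_1^2)-\zeta\ln2,$$
and we let $\zeta\to0$. ∎

*Proof of Theorem 2.* (i) Suppose almost every point of $(\beta_c,\beta_1)$ lies in $\mathcal P$. Shrink the interval so that Lemma 3(b) applies. For parallel points $\beta<\beta'$ in it, dominated convergence in (11) gives $\Phi_N(\beta')-\Phi_N(\beta)\to0$. By Lemma 4, $D_N(\beta')-D_N(\beta)\to0$. Fixing $\beta'$ and letting $\beta\downarrow\beta_c$ contradicts Lemma 5.

(ii) Let $\beta<\beta'$ have pair correlations $\theta<\theta'$. For $c\le3$, a flip-symmetric law is determined by its pair correlations. So the planted contents at $\beta$ arise from those at $\beta'$ by independent noise of correlation $\sqrt{\theta/\theta'}$ on each entry. Noise of correlation $\phi$ contracts relative entropy to the uniform law on the cube by a factor $\phi^2$ [21]. Hence $D_N$ is nondecreasing in $\beta$, and
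$$D_N(\beta')-D_N(\beta)\ge(1-\theta/\theta')D_N(\beta')\geq(\theta'-\theta)D_N(\beta').$$
Suppose both points are in $\mathcal P$. Since $\langle\mathcal E\rangle$ increases with $\beta$, (11) gives
$$\Phi_N(\beta')-\Phi_N(\beta)\le\alpha\tbinom c2(\theta'-\theta)(\beta'-\beta)+o(1).$$
By Lemmas 3(a) and 4 the two left sides differ by $o(1)$. Therefore
$$\beta'-\beta\ge\frac{\limsup_ND_N(\beta')}{\alpha\binom c2}.$$
By Lemma 5 and monotonicity, the right side is bounded away from zero whenever $\beta'$ stays above a fixed value exceeding $\beta_c$. ∎

In conclusion, the variance instability found in [5] places no limit on the load of a network wired for a known temperature. For $a^2<\theta$, the zero-field solution can be made exact arbitrarily far beyond it, with the local statistics of the random ensemble unchanged. The same surface does limit every attempt to continue the parallel phase in temperature, for all signs and all wirings with the local geometry assumed in Theorem 2.

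Our construction is a balanced mixture of many macroscopic states, and we make no claim about the time needed to equilibrate among them. We have also left open the boundary case $a^2=\theta$, and whether parallel temperatures beyond the surface must be isolated when $c\ge4$.

---

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] E. Agliari, A. Barra, A. Galluzzi, F. Guerra and F. Moauro, Phys. Rev. Lett. **109**, 268101 (2012).

[4] E. Agliari, A. Annibale, A. Barra, A. C. C. Coolen and D. Tantari, J. Phys. A **46**, 415003 (2013).

[5] P. Sollich, D. Tantari, A. Annibale and A. Barra, *Extensive load in multitasking associative networks*, arXiv:1404.3654.

[6] F. Guerra and F. L. Toninelli, J. Stat. Phys. **115**, 531 (2004).

[7] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Commun. Math. Phys. **359**, 603 (2018).

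[8] C. Shriver, *Typical sofic entropy and local limits for free group shift systems*, arXiv:2308.08041.

[9] A. Montanari and M. Ren, *Free energy of Ising models under a spectral condition*, arXiv:2608.06500.

[10] A. Montanari, E. Mossel and A. Sly, *The weak limit of Ising models on locally tree-like graphs*, arXiv:0912.0719.

[11] L. Zdeborová and F. Krzakala, Adv. Phys. **65**, 453 (2016).

[12] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, SIAM J. Comput. **37**, 319 (2007).

[13] T. Austin, Forum Math. Sigma **4**, e25 (2016).

[14] E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy, *Stochastic block model entropy and broadcasting on trees with survey*, COLT (2021).

[15] Q. Yu and Y. Polyanskiy, *Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations*, arXiv:2211.15242.

[16] E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002).

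[17] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chs. 9–10.

[18] J. van den Berg, Commun. Math. Phys. **152**, 161 (1993).

[19] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

[20] J. Ding, J. Song and R. Sun, *A new correlation inequality for Ising models with external fields*, arXiv:2107.09243.

[21] R. Ahlswede and P. Gács, Ann. Probab. **4**, 925 (1976).
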